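\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Voc}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sm}{softmax}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\title{Likelihood Training Drives Induction Heads into Repetition Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Language models that read their own output can fall into repetition loops. This failure has been blamed on repetitive data, on the decoding rule, and on the likelihood objective. We prove that the objective suffices in a two-layer transformer that adds the output of an induction head to global bigram logits. Train the readout of this model on long documents from any nontrivial mixture of Markov chains with transition probabilities in $(0,\rho]$. Then every minimizer gives the induction head a gain of at least $2/(5\rho)$. For $\rho$ small, ordinary sampling at temperature one produces loops that break at rate $e^{-\Omega(1/\rho)}$, so the bound becomes more severe as the data become more diverse. For short training contexts and diffuse global knowledge, we compute the critical sampling temperature and show that it is never below one. Long prompts of real text do not prevent the collapse. For token-symmetric data, training forces overconfidence in the leading token on some contexts, and we prove that this overconfidence is irreversible. Finally, for a family of large-vocabulary sources that includes the Dirichlet--Markov task, every stationary point of a coordinatewise ReLU readout of any width collapses at every temperature. The excess loss of a collapsing model can be arbitrarily small.
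\end{abstract}

\section{Introduction}
An induction head finds earlier occurrences of the current token and promotes the tokens that followed them \citep{elhage,olsson}. It is the best understood circuit for in-context learning, and it has a simple description in terms of associative memory \citep{bietti}. \citet{wangsato} used this description to determine how a two-layer transformer weighs \textbf{in-context knowledge} against \textbf{global knowledge}. When attention is sharp, the logit of a token $v$ after a token $q$ is
\begin{equation}\label{eq:ws}
\log\pi_b(v\mid q)+\tau\,\frac{f(v)}{\sum_u f(u)} .
\end{equation}
Here $\pi_b$ is the pretrained bigram model, $f(v)$ counts the pattern $q\,v$ in the context, and $\tau$ is a free gain.

However, Eq.~\ref{eq:ws} describes one prediction, on a given prompt, with a given gain. In use, the gain is chosen by training and the model writes its own context. Each sampled token then becomes evidence for itself. The balance between the two kinds of knowledge is decided by this feedback.

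The question matters because of neural text degeneration \citep{holtzman}. Repetition in language models is self-reinforcing \citep{xu22}, and experiments implicate induction heads \citep{toxicity}, but its origin is disputed \citep{vera}. One account locates it in the training text \citep{fu,li}. Another locates it in the likelihood objective \citep{welleck}. Exhibiting weights that loop does not separate these accounts. One has to show that training selects such weights, on data that do not loop, and that the loops appear under unmodified sampling.

In this paper we prove this for the induction head of Eq.~\ref{eq:ws} and for nonlinear extensions of it. Our contributions are as follows.
\begin{itemize}
\item For every sufficiently diverse mixture of Markov chains, training on long documents yields a model that loops at temperature one (Theorem~\ref{thm:any}). No symmetry is assumed, and the global knowledge is trained too.
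\item For arbitrary training text and diffuse global knowledge, we identify the critical temperature of the trained model (Theorem~\ref{thm:temp}). Below it, the first successor of a token becomes permanent. Above it, the context is eventually ignored.
\item We show that arbitrarily long prompts from the true distribution do not protect the model (Theorem~\ref{thm:prompt}). The proof rests on a monotonicity property of the generation dynamics that holds exactly at every vocabulary size.
\item We show that a trained coordinatewise ReLU readout does not protect it either, whatever its width and the sampling temperature, once the global knowledge is diffuse enough (Theorem~\ref{thm:relu}).
\end{itemize}

\section{Related work}
\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Paper & Model & Subject & Evidence\\
\midrule
\citet{wangsato} & induction head + global bigram & logits on a given prompt & proof, experiment\\
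\citet{dangelo} & soft induction head & smoothing on a given prompt & proof, experiment\\
\citet{fu} & fixed Markov chain & repetition due to the data & proof, experiment\\
\citet{ildiz} & one attention layer & collapse for given weights & proof, experiment\\
\citet{welleck} & neural language models & repetition due to the objective & experiment\\
This paper & induction head + global bigram & loops for trained weights & proof\\
\bottomrule
\end{tabular}
\caption{The closest work on induction heads and on repetition.}
\label{tab:related}
\end{table}

\paragraph{Associative memory and induction heads}
\citet{bietti} showed how gradient steps build an induction head from associative memories. Our starting point is the logit formula of \citet{wangsato}. Mixtures of Markov chains are a standard test of this circuit \citep{edelman,nichani}. \citet{dangelo} construct an induction head that performs Bayes-optimal additive smoothing. Their construction uses the attention output directly as a probability vector, whereas Eq.~\ref{eq:ws} passes it through the output softmax. Our results show that this difference is decisive for generation.

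\paragraph{Text degeneration}
\citet{fu} bound repetition in a fixed Markov model. \citet{chenwang} study when loops lock under truncation sampling and repetition penalties. The closest theorem we know is due to \citet{ildiz}, who show a winner-takes-all collapse of token frequencies when one attention layer with given weights is run on its own output. It is also known that a small prediction error need not preserve the long-run entropy of samples \citep{braverman}. To our knowledge, no earlier work derives repetition loops from the optimality conditions of training (Tab.~\ref{tab:related}).

\paragraph{Reinforced processes}
Generation from Eq.~\ref{eq:ws} is a system of nonlinear urns \citep{hls}, and we use the standard method of comparing an urn with a differential equation \citep{benaim,pemantle}. For uniform $\pi_b$, the equilibria solve the mean-field Potts equation, whose structure is classical \citep{ellis}. That strong reinforcement produces monopoly is also classical \citep{davis}. What we add is that likelihood training forces the reinforcement to be strong, and that it places real contexts inside the basin of monopoly. Theorem~\ref{thm:relu} uses the familiar fact that ReLU networks extrapolate linearly \citep{xu21}.

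\section{Preliminaries}
\subsection{Transformer and induction head}
Let $\Voc=\{1,\dots,V\}$. For a context $z_{1:t}$ ending in $z_t=q$, put
\[
f(v)=\#\{i<t: z_i=q,\ z_{i+1}=v\},\qquad n=\sum_v f(v),\qquad x=f/n,
\]
with $x=0$ when $n=0$. We call $x$ the \emph{in-context frequency} of $q$. The model has logits $b_q+\tau x$, where $b_q\in\mathbb R^V$ is the global knowledge stored in the feed-forward layer. This is the sharp-attention limit of the two-layer transformer in \citet[Proposition~3]{wangsato}. A start symbol outside $\Voc$ removes the boundary term in their formula. At temperature $T>0$, the next token is drawn from
\begin{equation}\label{eq:F}
F(x)=\sm\big((b_q+\tau x)/T\big).
\end{equation}
Training always uses $T=1$. We hold the attention pattern fixed and train the map from $(q,x)$ to logits, which we call the \emph{readout}. Logarithms are natural.

\subsection{Bigram model with document-specific transitions}
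A \emph{source} is the law of a random transition matrix $P$ with positive entries. A document is obtained by drawing $P$ and running the Markov chain $P$ from a uniform first token. We write $P_q$ for the row of $q$. The average of $P_q$ is global knowledge, and its variation between documents has to be learned in context. The source is \emph{nontrivial} if $P$ is not almost surely constant. It is \emph{$\rho$-diverse} if all entries of $P$ are at most $\rho$.

\subsection{Repetition loops}
\begin{dfn}[Looping text]
An infinite text is \emph{$\eps$-looping} if some map $\phi:\Voc\to\Voc$ satisfies
\[
\limsup_{N\to\infty}\frac1N\,\#\{t\le N: z_{t+1}\ne\phi(z_t)\}\le\eps .
\]
A token $q$ is \emph{$\eps$-locked} on $v$ if its in-context frequency satisfies $\liminf x_v\ge1-\eps$.
\end{dfn}
If every token is $\eps$-locked, then the text is $\eps$-looping. An orbit of $\phi$ enters a cycle within $V$ steps. An $\eps$-looping text therefore spends all but a fraction $V\eps$ of its positions running around cycles of $\phi$, and it is interrupted at rate at most $\eps$. In contrast, a document from a $\rho$-diverse source is almost surely not $\eps$-looping for any $\eps<1-\rho$.

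\section{Theoretical result}
We first study generation from a single token and then the continuation of real text. All proofs are in the appendices.

\subsection{Training on diverse text produces loops}
Let the loss be the expected next-token cross-entropy, averaged over all positions $1,\dots,L$ of a document. It is smooth and convex in $(b,\tau)$. It has a minimizer, because there are finitely many contexts and each can be followed by every token. Gradient descent with a small step converges to a minimizer.

\begin{thm}\label{thm:any}
Fix a nontrivial $\rho$-diverse source. For all sufficiently large $L$, every minimizer $(b,\tau)$ of the loss satisfies
\[
\tau>\frac{2}{5\rho}.
\]
Sample from it at temperature $T$, starting from any single token, and put $\eps=\exp\big(1-\frac1{5\rho T}\big)$. With probability at least $1-3V^2\eps$, the generated text is $\eps$-looping.
\end{thm}

The reason is a mismatch of scales. To follow a variation in a probability of size $\rho$, the logit must respond with the slope of the logarithm there, which is $1/\rho$. A gain of order $\log V$ is already enough to sustain a loop. Training thus produces a gain exponential in the min-entropy $\log(1/\rho)$ of the data, and the rate at which loops break is doubly exponentially small in that entropy.

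The bound on $\tau$ does not depend on how much the documents differ from one another. Weaker variation only increases the length $L$ that is needed.

\subsection{The critical temperature}
Next we allow arbitrary training text, with contexts of any length. Consider a sequence of problems with $V\to\infty$. As in \citet{wangsato}, fix $b_q=\log\pi_b(\cdot\mid q)$, and train $\tau$ by cross-entropy. Assume that $\pi_b(v\mid q)=V^{-1+o(1)}$ uniformly in $q,v$. At a random training position with in-context frequency $x$ and next token $z$, assume that
\[
\max_v x_v\to M\ \text{ in law},\qquad \E\,x_z\to a,\qquad 0<a<\E M .
\]
The number $a$ is the probability that the next token repeats a randomly chosen earlier successor. Let $[T_-,T_+]$ be the set of minimizers of the convex function
\begin{equation}\label{eq:pinball}
t\longmapsto \E\,(tM-1)_+-at .
\end{equation}
For a given law of $M$, this set is a single point for all but countably many $a$.

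\begin{thm}\label{thm:temp}
All limit points of $\tau/\log V$ for the trained gain lie in $[T_-,T_+]$. We always have $T_-\ge1$, and $T_->1$ if and only if $a>\Prob(M=1)$. Sample from a single token at a fixed temperature $T$.
\begin{enumerate}
\item If $T<T_-$, there is $\delta>0$ such that each token is $V^{-\delta}$-locked on its first successor with probability $1-O(V^{-\delta})$.
\item If $T>T_+$, then almost surely all late predictions are within a factor $1+o(1)$ of the tempered global knowledge $\sm(b_q/T)$.
\end{enumerate}
\end{thm}

Outside the critical set, no temperature keeps both kinds of knowledge in use. In the first case, nucleus sampling with any fixed threshold below one makes the text exactly periodic from its first repeated token on, for large $V$. Indeed, the proof shows that a one-hot $x$ gives its token probability at least $1-V^{-\delta}$.

\subsection{Real prompts do not protect the model}
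The loops above start where a token has only a few recorded successors. One might hope to avoid them by discounting small counts, or by supplying a long prompt. We now start generation where the counts are large and have exactly the training distribution.

Let $V\ge3$. Call a source \emph{symmetric} if its rows are independent copies of a vector $X$ with exchangeable and almost surely distinct coordinates. We train a bias and a full $V\times V$ output matrix on the excess loss
\begin{equation}\label{eq:long}
\E\,\KL\big(X\,\|\,\sm(b+WX)\big).
\end{equation}
This is the long-context limit of the excess loss when the query token is uniform.

\begin{dfn}[Overconfident row]
A probability vector $x$ is \emph{overconfident} for a predictor $F$ if it has a unique largest coordinate $x_v$ and $F_v(x)>x_v$.
\end{dfn}

\begin{thm}\label{thm:prompt}
Fix a symmetric $\rho$-diverse source.
\begin{enumerate}
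\item Every minimizer of Eq.~\ref{eq:long} computes $x\mapsto\sm(\tau x)$ on the simplex, for one value $\tau>1/\rho$. The probability $p$ that $X$ is overconfident for this predictor is positive.
\item Take a real document of length $L$ as the prompt, and continue it at a temperature $T\le1$. With probability tending to one as $L\to\infty$, every token $q$ whose true row $P_q$ is overconfident becomes $(1-y)$-locked on its most likely successor. Here $y$ depends only on $V$ and $\tau/T$, and
\[
y>\tfrac12,\qquad 1-y\le Ve^{2-1/\rho}.
\]
\item With probability at least $p-o(1)$ as $L\to\infty$, the whole continuation is $V^2e^{2-1/\rho}$-looping.
\end{enumerate}
\end{thm}

Two facts drive the proof. First, at the optimum the drift of $\|x\|^2$ under generation averages to zero over real contexts. The drift is strictly negative on rows that are not overconfident, so overconfident rows must occur. Second, overconfidence is irreversible. In the large-count dynamics, once the leading token is predicted more often than it has occurred, its predicted probability increases forever. An arbitrarily small initial error suffices.

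\subsection{ReLU readouts do not protect the model}
The ideal logit is logarithmic in the frequency, and a feed-forward network can approximate a logarithm. We now show that a finite approximation does not remove the collapse.

Let $Y>0$ have mean one, no atoms, unbounded support, and $\E e^{cY}<\infty$ for some $c>0$. Fix $A\ge1$ and consider any global knowledge with
\begin{equation}\label{eq:diffuse}
\rho_b^A\le\pi_b(v\mid q)\le\rho_b\qquad\text{for all }q,v.
\end{equation}
The source has $P_{qv}\propto\pi_b(v\mid q)Y_{qv}$, where the $Y_{qv}$ are independent copies of $Y$. Uniform $\pi_b$ and Gamma-distributed $Y$ give the Dirichlet--Markov task. The logits are
\begin{equation}\label{eq:relu}
\log\pi_b(v\mid q)+g\!\left(\frac{x_v}{\pi_b(v\mid q)}\right),\qquad
g(y)=c_0y+\sum_{j=1}^k c_j\operatorname{ReLU}(y-t_j).
\end{equation}
Up to an irrelevant constant, every continuous function on $[0,\infty)$ with finitely many linear pieces has this form. For uniform $\pi_b$ and $k=0$ we recover Eq.~\ref{eq:ws}. As $\rho_b\to0$, the long-context excess loss on a row converges in probability to
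\begin{equation}\label{eq:E}
\mathcal E(g)=\E[Y\log Y]-\E[Yg(Y)]+\log\E e^{g(Y)} .
\end{equation}

\begin{thm}\label{thm:relu}
Fix any width $k\ge0$ and any stationary point of $\mathcal E$ in the parameters $(c_j,t_j)$. Its final slope $\theta=\sum_{j=0}^kc_j$ is positive.

Moreover, for every $T>0$ there is $c'>0$ such that the following holds whenever Eq.~\ref{eq:diffuse} holds with $\rho_b$ small enough. If the model continues a real document of length $L$ at temperature $T$, then
\[
\liminf_{L\to\infty}\ \Prob\Big(\text{the continuation is }e^{-\theta/(2\rho_bT)}\text{-looping}\Big)\ \ge\ 1-e^{-c'/\rho_b}.
\]
The same holds for any predictor with finite logits depending on $(q,n,x)$ that converge uniformly to Eq.~\ref{eq:relu} as $n\to\infty$.
\end{thm}

The last sentence covers attention sinks, which replace $f/n$ by $f/(n+n_0)$. It also covers models that are exactly Bayes-optimal up to any fixed count among predictors based on $(q,f)$.

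\begin{rem}
The exact logarithm behaves differently. At $T=1$, the logits $\log(f(v)+\alpha\pi_b(v\mid q))$ generate independent P\'olya urns. The text then has exactly the law of a Markov chain with independent Dirichlet rows \citep{blackwell}. In-context learning is therefore compatible with faithful generation, and the collapse is caused by fitting a readout of the wrong shape by likelihood.
\end{rem}

\section{Worked examples}
\paragraph{A diverse source}
Take $V=50{,}000$, $\rho=1/200$ and $T=1$ in Theorem~\ref{thm:any}. Then $\eps=e^{-39}$, and the failure probability is below $10^{-7}$. The training text follows any given successor map at most $0.5\%$ of the time. The generated text departs from one such map less than once in $10^{16}$ tokens.

\paragraph{Short training contexts}
Draw a row from $\operatorname{Dir}(\alpha\pi_b(\cdot\mid q))$ with $\alpha>1$. Show the model $n$ patterns $q\,v$ sampled from it, with $n$ uniform on $\{1,\dots,N\}$. As $V\to\infty$, we have $a=1/(1+\alpha)$ and
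\[
\Prob(M=1)=\frac1N\sum_{n=1}^N\prod_{i=1}^{n-1}\frac{i}{\alpha+i}<\frac1N\cdot\frac{\alpha}{\alpha-1}.
\]
The inequality holds because the products are the moments of a $\operatorname{Beta}(1,\alpha)$ variable $B$, and $\E(1-B)^{-1}=\alpha/(\alpha-1)$. By Theorem~\ref{thm:temp}, tokens lock at temperature one once $N\ge\alpha(\alpha+1)/(\alpha-1)$. For $\alpha=3$, six patterns suffice.

\paragraph{A nearly perfect model}
Let $Y$ be Gamma with mean one and shape $\gamma$, and let $k=0$. Then $\mathcal E$ is minimized at $\theta=\gamma/(\gamma+1)$. With $\psi$ the digamma function, the minimum is
\[
\psi(\gamma+1)-\log\gamma-1+\gamma\log(1+1/\gamma)\ \sim\ \frac1{4\gamma^2}\qquad(\gamma\to\infty).
\]
For $\gamma=5$, the trained model is within $0.0083$ nats per token of the true source, and Theorem~\ref{thm:relu} says that it loops. The same architecture with $\theta=0$ loses $0.097$ nats and does not loop. Training gives up the diversity of the samples to gain less than a tenth of a nat.

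\section{Conclusion}
We followed an induction head from training to generation. On diverse data, likelihood training gives the head a gain far above the level at which loops sustain themselves. It also leaves real contexts from which the model drifts into those loops. In this model, neither repetitive data nor a biased decoder is needed for degeneration, and a small test loss does not rule it out.

\section{Limitations}
We train only the readout, at the population level, with attention fixed to an exact induction head. Theorems~\ref{thm:prompt} and~\ref{thm:relu} use limiting training objectives. Theorem~\ref{thm:relu} treats readouts that act on each coordinate separately, and we make no claim about general feed-forward layers. Our conclusions concern the long run with an unbounded context, and the quantitative bounds need diffuse next-token distributions. Natural text contains many peaked distributions, and large models rarely loop under pure sampling. The results establish a mechanism and do not measure its share in the failures of such models. We ran no experiments.

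\section{Ethics statement}
This is a mathematical study. It uses no datasets and involves no human subjects.

\appendix

\section{Generation as a system of urns}
The prediction after $q$ depends only on the earlier successors of $q$. Given the prompt, we may therefore draw in advance an infinite list of successors for each $q$, independently over $q$. The text reads the next entry of that list whenever it visits $q$. All sampling probabilities are bounded below, so almost surely every token is visited infinitely often and every list is read in full.

Write $x^{(n)}$ for the frequency vector of one list after $n$ entries, and $F^{(n)}(x^{(n)})$ for the law of its next entry. Then
\begin{equation}\label{eq:urn}
x^{(n+1)}=x^{(n)}+\frac{F^{(n)}(x^{(n)})-x^{(n)}+\xi_{n+1}}{n+1},
\end{equation}
where $\xi_{n+1}$ is a bounded martingale difference with conditional second moment at most one. We call this process an \emph{urn}. Except in Theorem~\ref{thm:relu}, $F^{(n)}=F$ does not depend on $n$. The associated \emph{flow} on the simplex is
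\begin{equation}\label{eq:flow}
\dot x=F(x)-x .
\end{equation}

\begin{lem}[Locking]\label{lem:lock}
Suppose that for all $n\ge n_0$ we have $F^{(n)}_v(x)\ge1-\eps$ whenever $x_v\ge1-\eta$. If $x^{(n_0)}_v\ge1-\eta$, then the urn is $\eps$-locked on $v$ with probability at least $1-\eps/\eta$.
\end{lem}
\begin{proof}
We may assume $\eps<1$. As long as $x_v\ge1-\eta$, couple the indicators of drawing a token other than $v$ below independent Bernoulli$(\eps)$ variables with partial sums $S_m$. The averages $S_m/m$ form a reverse martingale, so $\Prob(\sup_mS_m/m>\eta)\le\eps/\eta$. Outside this event, induction on $m$ gives
\[
1-x_v^{(n_0+m)}\le\frac{\eta n_0+S_m}{n_0+m}\le\eta\qquad\text{for all }m.
\]
The middle term tends to $\eps$ almost surely.
\end{proof}

\begin{lem}[Tracking]\label{lem:track}
Let $F^{(n)}\to F$ uniformly, with $F$ Lipschitz, and let $x(t)$ solve Eq.~\ref{eq:flow}. Start the urn at counts $n_0\to\infty$ with $x^{(n_0)}\to x(0)$. Then $x^{(\lfloor n_0e^t\rfloor)}\to x(t)$ in probability for each $t\ge0$.
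\end{lem}
\begin{proof}
Eq.~\ref{eq:urn} is a perturbed Euler scheme for the flow, with steps at most $1/n_0$ and total time tending to $t$. The accumulated error from $F^{(n)}-F$ tends to zero. By Doob's inequality, the supremum of the accumulated noise has second moment at most $4\sum_{n>n_0}n^{-2}\le4/n_0$. The discrete Gronwall inequality completes the proof.
\end{proof}

For a real prompt of length $L\to\infty$, the ergodic theorem shows that the count of each $q$ tends to infinity and its frequency vector tends to $P_q$, almost surely. Lemma~\ref{lem:track} then applies with $x(0)=P_q$.

We also use the following published result. Its first part is \citep[Propositions~4.1 and~4.2, Corollary~6.6]{benaim}. Its second part is \citep[Theorem~1]{pemantle}; see also \citep{duflo}.

\begin{lem}\label{lem:known}
Let $F$ be a smooth map from the simplex to its relative interior. Suppose that $F(x)-x$ is a gradient field with finitely many zeros. Then, from any initial counts, the urn converges almost surely to a fixed point of $F$. It has probability zero of converging to a fixed point where the Jacobian of $F$ on the tangent space has an eigenvalue greater than one.
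\end{lem}
The noise conditions in these references hold because every token has probability bounded below.

\section{Generation from a single token}
\subsection{Proof of Theorem~\ref{thm:any}}
\textbf{Step 1: the optimality conditions.}
Choose a training position uniformly. Let $q$ be its token, $x$ its in-context frequency, and $X=P_q$. For random vectors $U,U'$, write
\[
\Cov(U,U')=\E\big\langle U-\E[U\mid q],\,U'-\E[U'\mid q]\big\rangle .
\]
This equals $\frac12\E\langle U-\tilde U,U'-\tilde U'\rangle$, where $(\tilde U,\tilde U')$ is a conditionally independent copy given $q$.

Let $L\to\infty$. Given $P$, the law of $q$ tends to the stationary distribution of $P$, which is positive. By the ergodic theorem and dominated convergence, the probability of each $q$ has a positive limit, $\E\|x-X\|\to0$, and $\Cov(X,X)\to s$. We have $s>0$ because the source is nontrivial.

Let $F$ be Eq.~\ref{eq:F} at a minimizer, with $T=1$. The derivatives in $b_q$ and $\tau$ vanish, so
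\[
\E[F(x)-X\mid q]=0,\qquad \E\langle F(x)-X,x\rangle=0 .
\]
Consequently,
\begin{equation}\label{eq:moment}
\Cov(F(x),x)=\Cov(X,x)=s+o(1).
\end{equation}

\textbf{Step 2: the gain is large.}
Softmax is the gradient of a convex function. Hence $\tau\le0$ would give $\Cov(F(x),x)\le0$, which contradicts Eq.~\ref{eq:moment} for large $L$.

Suppose that $0<\tau\le2/(5\rho)$ along a sequence $L\to\infty$. The maps $F$ are then uniformly Lipschitz, whatever $b$ is. Replacing $x$ by $X$ gives
\[
\Cov(F(X),X)=s+o(1),\qquad \E[F_v(X)\mid q]\le\rho+o(1).
\]
The box $[0,\rho]^V$ contains $X$, and on it each $F_v$ varies by a factor of at most $e^{2\tau\rho}\le e^{4/5}$. So $F_v\le e^{4/5}(\rho+o(1))$ on the whole box. There the Jacobian satisfies
\[
\tau\big(\operatorname{diag}F-FF^\top\big)\preceq\big(\tfrac25e^{4/5}+o(1)\big)I\preceq0.9\,I
\]
for large $L$. Integrating along the segment from $\tilde X$ to $X$ gives $\Cov(F(X),X)\le0.9\Cov(X,X)$. In the limit this says $s\le0.9s$, a contradiction.

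\textbf{Step 3: every token locks.}
Put $\kappa=\tau/T$ and $\eps_0=e^{1-\kappa/2}\le\eps$. We may assume $\kappa>2$, since otherwise $\eps\ge1$. Fix $q$. Its first successor $v$ has law $r=\sm(b_q/T)$, and after this draw $x_v=1$. Whenever $x_v\ge1-\eta$,
\begin{equation}\label{eq:gap}
1-F_v(x)\le\frac{e^{\kappa\eta}}{r_ve^{\kappa(1-\eta)}}=\frac{e^{-\kappa(1-2\eta)}}{r_v}.
\end{equation}
Take $\eta=1/\kappa$, so that the right side is $\eps_0^2/r_v$. By Lemma~\ref{lem:lock}, the token $q$ fails to be $(\eps_0^2/r_v)$-locked on $v$ with conditional probability at most $\kappa\eps_0^2/r_v$. Averaged over $v$, this is $V\kappa\eps_0^2\le2V\eps_0$, because $\kappa e^{1-\kappa/2}\le2$. Also $\Prob(r_v<\eps_0)\le V\eps_0$. Thus $q$ is $\eps_0$-locked with probability at least $1-3V\eps_0$. A union bound over $q$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:temp}}
\textbf{Step 1: the trained gain.}
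Write $\tau=t\log V$ and $Z=\sum_v\pi_b(v\mid q)e^{\tau x_v}$, and let $m=\max_vx_v$. For fixed $t\ge0$, the inequality $e^{\tau x_v}-1\le\tau x_ve^{\tau m}$ gives
\[
\max\{1,V^{tm-1-o(1)}\}\le Z\le1+\tau V^{tm-1+o(1)}.
\]
For fixed $t<0$ we have $1-|\tau|V^{-1+o(1)}\le Z\le1$. In both cases, $\log Z/\log V=(tm-1)_++o(1)$ uniformly in the context. The loss is $\E[-\log\pi_b(z\mid q)-\tau x_z+\log Z]$. After division by $\log V$, it converges pointwise to
\[
1-at+\E(tM-1)_+ .
\]
The limit is coercive because $0<a<\E M$. All these functions are convex, so minimizers exist for large $V$ and approach $[T_-,T_+]$. The limit has slope $-a$ on $(-\infty,1)$ and right derivative $\Prob(M=1)-a$ at $1$. This proves the claims about $T_-$.

\textbf{Step 2: sampling.}
Put $\kappa=\tau/T$ and $r=\sm(b_q/T)$. Then $r_v=V^{-1+o(1)}$ uniformly.

If $T<T_-$, then $\kappa\ge(1+3\delta)\log V$ for some $\delta>0$ and all large $V$. Choose a constant $\eta>0$ with $(1+3\delta)(1-2\eta)\ge1+2\delta$. The right side of Eq.~\ref{eq:gap} is then at most $V^{-\delta}$, and Lemma~\ref{lem:lock} gives the first case.

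If $T>T_+$, then $0\le\kappa\le(1-2\delta)\log V$ for some $\delta>0$ and all large $V$. Hence $F_v(x)\le r_ve^\kappa\le V^{-\delta}$ for every $x$. The martingale strong law gives $\limsup_nx_v^{(n)}\le V^{-\delta}$ almost surely, for all $q$ and $v$. So eventually $|\log(F_v/r_v)|\le2\kappa V^{-\delta}=o(1)$. \qed

\section{Continuation of real text}
\subsection{Overconfidence is irreversible}
In this subsection, $F(x)=\sm(\kappa x)$ with $\kappa>0$, and $D=F(x)-x$. For a given $x$, let $Z=\sum_ve^{\kappa x_v}$. Then
\[
D_v=d(x_v),\qquad d(s)=e^{\kappa s}/Z-s .
\]
The function $d$ is strictly convex and tends to $+\infty$ at both ends of the line. Since $\sum_vD_v=0$, the set $\{d\le0\}$ is a nonempty interval $[s_1,s_2]$. Its endpoints are the only zeros of $d$.

\begin{lem}\label{lem:inward}
Suppose that $x$ has at least three distinct coordinates, that $x_1$ is the largest, and that $D_1\le0$. Then $\langle D,x\rangle<0$.
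\end{lem}
\begin{proof}
All coordinates are at most $x_1\le s_2$, so $(x_v-s_1)D_v\le0$ for every $v$. The inequality is strict unless $x_v\in\{s_1,s_2\}$, and some coordinate is outside this set. Sum over $v$ and use $\sum_vD_v=0$.
\end{proof}

\begin{lem}[Irreversibility]\label{lem:irrev}
Let $x(0)$ be overconfident, with largest coordinate $x_1$. Along the flow, $x(t)$ remains overconfident, and both $x_1$ and $F_1(x)$ are strictly increasing.
\end{lem}
\begin{proof}
Each difference $x_u-x_v$ solves a homogeneous linear equation with continuous coefficient, so the flow preserves the order of the coordinates.

Suppose that $D_1>0$ at some time. Some smaller coordinate has $D_v<0$, so $x_1>s_2$. Put $c=e^{\kappa s_1}/Z>0$. If $x_v\le s_2$, then $(F_v-c)D_v\le0$, since the two factors change sign in opposite directions at $s_1$. If $x_v>s_2$, then $0<D_v\le D_1$, since $d$ increases beyond $s_2$. Therefore
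\[
\langle F,D\rangle=\sum_v(F_v-c)D_v\le D_1\sum_{v:\,x_v>s_2}(F_v-c)<D_1 .
\]
It follows that
\[
\dot F_1=\kappa F_1\big(D_1-\langle F,D\rangle\big)>0,\qquad \dot D_1=\dot F_1-D_1>-D_1 .
\]
So $e^tD_1$ increases as long as $D_1>0$. Hence $D_1=\dot x_1$ stays positive for all time.
\end{proof}

A fixed point of $F$ has all its coordinates in $\{s_1,s_2\}$. If $j$ coordinates equal $s$, with $1\le j<V$, and the rest equal $\tilde s=(1-js)/(V-j)$, then $\kappa(s-\tilde s)-\log(s/\tilde s)=0$. The left side is analytic on $(0,1/j)$ and diverges at both ends. There are thus finitely many fixed points. Moreover, $D$ is the gradient of $\kappa^{-1}\log Z-\|x\|^2/2$. Every trajectory therefore converges to a fixed point, and Lemma~\ref{lem:known} applies.

\begin{lem}[The loop state]\label{lem:loop}
Suppose that an overconfident vector exists. Then there is $y>1/2$, depending only on $\kappa$ and $V$, with the following properties. Put $y'=(1-y)/(V-1)$, and call the permutations of $(y,y',\dots,y')$ \emph{loop states}.
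\begin{enumerate}
\item From any overconfident $x$, the flow converges to the loop state with the same leading token. Also $\kappa>1/\max_vx_v$.
\item The Jacobian of $F$ at a loop state has norm less than one, and $y'\le e^{2-\kappa}$.
\item At every fixed point other than the uniform vector and the loop states, the Jacobian has an eigenvalue greater than one.
\end{enumerate}
\end{lem}
\begin{proof}
At a fixed point $x$, the Jacobian is $\kappa(\operatorname{diag}x-xx^\top)$. If $x$ is not uniform, its two values are $s_1<s_2$. At these zeros $d'(s_i)=\kappa s_i-1$, so $\kappa s_1<1<\kappa s_2$. If two coordinates equal $s_2$, the difference of their unit vectors has eigenvalue $\kappa s_2>1$.

The remaining nonuniform fixed points are permutations of $(s,s',\dots,s')$, where $s>1/V$ and $s'=(1-s)/(V-1)$. They correspond to the zeros of
\[
\chi(s)=\kappa(s-s')-\log\frac{s}{s'},\qquad\text{with}\qquad
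\chi'(s)=\frac{\kappa V}{V-1}-\frac1{s(1-s)} .
\]
Their eigenvalues are $0$ on the all-ones vector, $\kappa s'<1$ with multiplicity $V-2$, and $\kappa Vss'$. The sign of $\kappa Vss'-1$ is the sign of $\chi'(s)$. The set $J=\{\chi'>0\}$ is an open interval symmetric about $1/2$, possibly empty. When it is nonempty, $\chi'<0$ outside its closure.

Let $x$ be overconfident with largest coordinate $x_1$. Jensen's inequality gives
\[
\frac{x_1}{1-x_1}<\frac{F_1}{1-F_1}\le\frac{e^{\kappa(x_1-x_1')}}{V-1},
\]
that is, $\chi(x_1)>0$. By the mean value theorem, $\kappa>(\log x_1-\log x_1')/(x_1-x_1')>1/x_1$. Since $\chi(1/V)=0$, the interval $J$ meets $(1/V,x_1)$.

By Lemma~\ref{lem:irrev}, the flow from $x$ converges to a fixed point whose largest coordinate is $y>x_1>1/V$. No other coordinate $x_v(t)$ can converge to $y$. If it did, the positive gap $x_1(t)-x_v(t)$ would tend to zero while its logarithmic derivative tends to $\kappa y-1>0$. So the limit is $(y,y',\dots,y')$ and $\chi(y)=0$.

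Now $\chi'$ is negative somewhere in $(x_1,y)$. Hence $y$ lies to the right of the closure of $J$, which gives $y>1/2$ and $\chi'(y)<0$. From the right endpoint of $J$ onward, $\chi$ is strictly decreasing, so $y$ is its only zero there and does not depend on $x$. Up to the left endpoint of $J$, $\chi$ is strictly decreasing as well, and $\chi(1/V)=0$. Every other zero in $(1/V,1)$ therefore lies in $J$ and has an eigenvalue greater than one.

Finally, $\chi'(y)<0$ gives $\kappa Vy'<1/y<2$. Since $y-y'=1-Vy'$, the equation $\chi(y)=0$ yields $y'=ye^{-\kappa(1-Vy')}\le e^{2-\kappa}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prompt}}
\textbf{Step 1: training.}
The function $\tau\mapsto\E[\log\sum_ve^{\tau X_v}-\tau\|X\|^2]$ is strictly convex. Its derivative at $0$ is $1/V-\E\|X\|^2<0$, and at infinity it tends to $\E[\max_vX_v-\|X\|^2]>0$. So it has a unique minimizer $\tau>0$. With $D=\sm(\tau X)-X$,
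\begin{equation}\label{eq:nehari}
\E\langle D,X\rangle=0 .
\end{equation}
Exchangeability gives $\E D=0$ and $\E[DX^\top]=\beta_1I+\beta_2\mathbf 1\mathbf 1^\top$. This matrix has zero column sums, and it has zero trace by Eq.~\ref{eq:nehari}. So it vanishes. Thus $(b,W)=(0,\tau I)$ is stationary for the convex objective in Eq.~\ref{eq:long} and minimizes it.

Cross-entropy is strictly convex in the logits modulo constants. Any other minimizer therefore has the same logits, modulo constants, on the support of $X$. That support contains all permutations of a nonuniform vector, so its affine hull contains the simplex. The two predictors agree on the simplex.

If $p=0$, Lemma~\ref{lem:inward} would give $\langle D,X\rangle<0$ almost surely, contrary to Eq.~\ref{eq:nehari}. Hence $p>0$. Lemma~\ref{lem:loop} now gives $\tau>1/\rho$.

\textbf{Step 2: overconfident rows lock.}
Let $\kappa=\tau/T\ge\tau$. The softmax probability of the leading token increases with the gain, so a row that is overconfident at $\tau$ is overconfident at $\kappa$. Condition on $P$, and let $P_q$ be such a row. Its flow converges to a loop state $x^*$.

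By Lemma~\ref{lem:loop}, $F$ is a contraction on a closed ball of some radius $R>0$ about $x^*$. Inside this ball, Eq.~\ref{eq:urn} gives
\[
\E\big[\|x^{(n+1)}-x^*\|^2\mid x^{(n)}\big]\le\|x^{(n)}-x^*\|^2+(n+1)^{-2}.
\]
So $\|x^{(n)}-x^*\|^2+1/n$, stopped on leaving the ball, is a nonnegative supermartingale. The conditional probability of ever leaving after time $n$ is at most $(\|x^{(n)}-x^*\|^2+1/n)/R^2$. Apply Lemma~\ref{lem:track} at a fixed time $t$, let $L\to\infty$, and then let $t\to\infty$. With probability tending to one, the urn eventually stays in the ball. By Lemma~\ref{lem:known} it converges to $x^*$, the only fixed point there. Since $1-y\le Vy'\le Ve^{2-\kappa}$, a union bound over $q$ and averaging over $P$ prove the second claim.

\textbf{Step 3: the whole text loops.}
Condition on the set $S$ of tokens with overconfident rows, and let $m=|S|$. By independence and exchangeability, their leading successors are independent and uniform on $\Voc$. By Cayley's formula for rooted forests, exactly $(V-m)V^{m-1}$ of the $V^m$ maps $S\to\Voc$ have no cycle. A cycle $C\subseteq S$ therefore exists with probability $\E[m]/V=p$.

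Suppose that it exists and that the event of Step~2 holds. By Lemmas~\ref{lem:known} and~\ref{lem:loop}, every urn converges almost surely to a loop state or to the uniform vector. Call the resulting matrix $P^*$. Let $\phi(q)$ be the leading token in a loop row, and define it arbitrarily in a uniform row. A loop row of $P^*$ resets to a uniform token with probability $Vy'$ and otherwise follows $\phi$. A uniform row always resets.

Every limit point $\mu$ of the empirical token frequencies satisfies $\mu=\mu P^*$. As $P^*$ is positive, these frequencies converge to its stationary law $\mu$. Let $\lambda$ be the stationary rate of resets. Transitions that disagree with $\phi$ have limiting frequency at most $\lambda$. Stationarity on $C$ gives
\[
\mu(C)\ge(1-Vy')\,\mu(C)+\lambda|C|/V .
\]
Hence $\lambda\le V^2y'\le V^2e^{2-1/\rho}$. \qed

\section{ReLU readouts}
We first justify Eq.~\ref{eq:E}. Fix $q$, and write $\pi_v=\pi_b(v\mid q)$ and $\bar Y=\sum_v\pi_vY_v$. The true row has ratios $y_v=P_{qv}/\pi_v=Y_v/\bar Y$, and its excess loss is
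\[
\sum_v\pi_vy_v\big(\log y_v-g(y_v)\big)+\log\sum_v\pi_ve^{g(y_v)} .
\]
We have $\bar Y-1=O_{\Prob}(\sqrt{\rho_b})$. Also $\max_vY_v=O_{\Prob}(\log(1/\rho_b))$, since $V\le\rho_b^{-A}$. As $g$ is Lipschitz, $\max_v|g(y_v)-g(Y_v)|\to0$ in probability. The weak law of large numbers for weighted averages gives Eq.~\ref{eq:E}.

\subsection{Proof of Theorem~\ref{thm:relu}}
\textbf{Step 1: the final slope is positive.}
Suppose that $\theta\le0$. Then $g$ is bounded above on $[0,\infty)$. The exponential moment and the absence of atoms allow us to differentiate $\mathcal E$ under the expectation. Put $d(y)=e^{g(y)}/\E e^{g(Y)}-y$, so that $\E d(Y)=0$.

Let $t_*$ be the largest knot $t_j$ with $c_j\ne0$. The derivatives in that $c_j$ and that $t_j$ give
\[
\E\big[d(Y)(Y-t_*)_+\big]=0,\qquad \E\big[d(Y)\mathbf 1\{Y>t_*\}\big]=0 .
\]
If there is no such knot, the same equations hold with $t_*=0$, by the derivative in $c_0$ and $\E d(Y)=0$. They say that $d(Y)$ and $Y$ are uncorrelated given $Y>t_*$. On $(t_*,\infty)$, however, $g$ has slope $\theta\le0$, so $d$ is strictly decreasing. The conditional law of $Y$ is not a point mass, so the correlation is strictly negative. This contradiction shows that $\theta>0$.

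\textbf{Step 2: all rows are good.}
Put $w=e^{g/T}$ and $r(y)=w(y)/y$. Since $\theta>0$, there is $K_0\ge1$ such that $r$ is strictly increasing on $[K_0,\infty)$. Let $C=\max_{[0,K_0]}w$ and
\[
\delta(y)=\frac{C+r(y/2)}{r(y)} .
\]
This function decays exponentially as $y\to\infty$. Choose $K\ge2K_0$ so that $\delta\le1/8$ on $[K,\infty)$ and $\E[Y\mathbf 1\{Y>K/3\}]\le1/8$. These constants do not depend on $\pi_b$.

For a probability vector $x$, write $y_v=x_v/\pi_v$. Call $x$ \emph{good} if its largest ratio is unique and at least $K$, and $\sum_{v:\,y_v>K/2}x_v<1/4$. Ties have probability zero, so $P_q$ is good whenever
\[
\tfrac23\le\bar Y\le2,\qquad \max_vY_v\ge2K,\qquad \sum_v\pi_vY_v\mathbf 1\{Y_v>K/3\}<\tfrac16 .
\]
The first and third conditions fail with probability $e^{-\Omega(1/\rho_b)}$, by Bernstein's inequality for sub-exponential variables. So does the second, because $Y$ is unbounded and $V\ge1/\rho_b$. Since $V\le\rho_b^{-A}$, all rows are good with probability $1-e^{-\Omega(1/\rho_b)}$.

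\textbf{Step 3: the flow from a good row.}
Put $\eta=\rho_b^A/4$, and let token $1$ have the largest ratio. We show that the flow reaches $x_1\ge1-\eta/2$ in finite time. With $Z=\sum_v\pi_vw(y_v)$, Eq.~\ref{eq:flow} becomes
\begin{equation}\label{eq:ratio}
\frac{\mathrm d}{\mathrm dt}\log y_v=\frac{r(y_v)}{Z}-1 .
\end{equation}
All ratios solve the same scalar equation, so their order is preserved. Let $H=\{v:y_v>y_1/2\}$. Initially $\pi(H)y_1\le2\sum_{v\in H}x_v<1/2$.

Two facts hold as long as $y_1\ge K$. First, if $v\ne1$ and $y_v\ge y_1/2$, then $y_v/y_1$ is strictly decreasing by Eq.~\ref{eq:ratio}. So no token enters $H$. Second, $w(y_v)\le C+y_vr(y_1/2)$ for $v\notin H$, and $w(y_v)\le y_1r(y_1)$ for $v\in H$. Since $\sum_v\pi_vy_v=1$, we get $Z\le r(y_1)\big(\delta(y_1)+\pi(H)y_1\big)$, and so
\begin{equation}\label{eq:top}
\frac{\mathrm d}{\mathrm dt}\log y_1\ge\frac1{\delta(y_1)+\pi(H)y_1}-1 .
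\end{equation}

If $y_1$ has stayed at or above $y_1(0)$ and now equals it, the denominator in Eq.~\ref{eq:top} is less than $5/8$, so $y_1$ is strictly increasing. Hence $y_1(t)\ge y_1(0)\ge K$ for all $t$, and both facts hold forever.

For $v\in H\setminus\{1\}$, the quotient $y_v/y_1$ stays between $1/2$ and its initial value, which is less than one. By compactness, it decreases at a rate bounded away from zero until $v$ leaves $H$. After a finite time, therefore, $H=\{1\}$, and the denominator in Eq.~\ref{eq:top} equals $\delta(y_1)+x_1$.

This denominator is at most $5/8$ while $x_1\le1/2$. While $1/2\le x_1\le1-\eta/2$, we have $y_1\ge1/(2\rho_b)$. For small $\rho_b$ this gives $\delta(y_1)\le\eta/4$, and the denominator is at most $1-\eta/4$. So $\log x_1$ grows at a rate bounded below until $x_1\ge1-\eta/2$.

\textbf{Step 4: locking.}
Put $\eps=e^{-\theta/(2\rho_bT)}$. If $x_1\ge1-\eta$, then $y_1\ge3/(4\rho_b)$, and $y_v\le\eta/\pi_v\le1/4$ for all $v\ne1$. The function $g(y)-\theta y$ is bounded on $[0,\infty)$. Hence, for a constant $C'$ and small $\rho_b$,
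\[
1-F_1(x)\le\frac{C}{\pi_1w(y_1)}\le C'\rho_b^{-A}e^{-3\theta/(4\rho_bT)}\le\frac\eps2 .
\]
For large $n$, uniform convergence gives $1-F_1^{(n)}(x)\le\eps$ on the same region.

Condition on a matrix $P$ whose rows are all good. By Step~3 and Lemma~\ref{lem:track}, each urn reaches this region for its leading token with probability tending to one as $L\to\infty$. By Lemma~\ref{lem:lock}, it is then $\eps$-locked except with probability $\eps/\eta$. A union bound over tokens and Fatou's lemma give
\[
\liminf_{L\to\infty}\Prob(\text{the continuation is $\eps$-looping})\ge1-e^{-\Omega(1/\rho_b)}-4\rho_b^{-2A}\eps .
\]
For small $\rho_b$, the right side is at least $1-e^{-c'/\rho_b}$. \qed

\end{document}
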